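# The Possible Landscapes of the Radius Margin Quotient for SVMs with Radial Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the radius margin quotient of a support vector machine as a function of the Gaussian kernel width, for all widths and arbitrary training data. We prove an inequality linking its values at any three widths. Together with a known slope bound, this inequality characterizes the possible landscapes: on a doubly logarithmic scale, every continuous non-negative curve obeying both restrictions is a limit of landscapes of actual datasets. The input dimension $n=3$ is critical. For $n\le3$ the quotient is unimodal up to a constant factor on every dataset. For $n\ge4$ and $\ell$ examples, the highest possible barrier between two widths has order $\ell^{(n-3)/(2n-4)}$, and the largest possible number of deep local minima has order $\log^2\ell$. In contrast, kernel polarization and kernel target alignment can have $\Omega(\sqrt\ell)$ deep optima on the real line.

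## 1 Introduction

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)\in\mathbb R^n\times\{-1,+1\}$ be a training set containing both classes. A support vector machine (SVM) maps the inputs into the feature space of a kernel and separates the classes there with maximal margin [1]. For the radial Gaussian kernel the result depends strongly on the width $\sigma$. A standard way to choose this width is to minimize the radius margin quotient by local search [2].

The success of such a search depends on the shape of the objective. Glasmachers [3] showed that the labels of the closest pair of examples decide whether the quotient has a local minimum at the boundary $\sigma\to0$. He pointed out that this leaves the multi-modality away from the boundary unexplained, and referred to experiments [4] in which many local optima occur there.

Other related results concern limits or special constructions. Keerthi and Lin [5] describe the SVM for extreme parameter values. Li and Ruan [6] construct one-dimensional multi-scale distributions for which the kernel ridge regression objective has several local minima in the scale parameter. Wenzel and Santin [7] characterize asymptotically optimal widths for interpolation with finitely smooth kernels. The only general restriction on the landscape that we know of follows from the inclusions between Gaussian kernel spaces [8]: up to a constant factor, the quotient cannot fall faster than $\sigma^{-n}$.

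We find one further restriction (Theorem 5) and prove that on the doubly logarithmic scale there are no others (Theorem 6). We also obtain the exact worst-case order of the barrier height (Corollary 7) and of the number of deep minima (Theorem 8).

## 2 Model Selection Objectives

Let $g_\sigma(x,z)=\exp(-\|x-z\|^2/2\sigma^2)$, and let $\mathcal H_\sigma$ be its reproducing kernel Hilbert space with norm $\|\cdot\|_\sigma$. As in [2, 3], we fix $C>0$ and treat the 2-norm SVM as a hard margin machine with kernel matrix

$$K_{ij}(\sigma)=g_\sigma(x_i,x_j)+\delta_{ij}/C .$$

Inputs may be repeated. This is only a convenience, since by continuity the repeated inputs in our constructions can be moved slightly apart.

Let $\gamma$ be the margin and $R$ the radius of the smallest ball containing the feature vectors. We write

$$W(\sigma)=1/\gamma^2\qquad\text{and}\qquad Q(\sigma)=R^2/\gamma^2 .$$

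We use two standard descriptions of $W$. The primal one is

$$W(\sigma)=\min_{f_0\in\mathcal H_\sigma,\ b\in\mathbb R}\ \|f_0\|_\sigma^2+C\sum_{i}\xi_i^2,\qquad \xi_i=\max\{0,\,1-y_i(f_0(x_i)+b)\}. \tag{1}$$

The optimal $f_0$ is a linear combination of the functions $g_\sigma(x_i,\cdot)$. By (1), adding examples never decreases $W$.

The dual description states that $2\gamma$ is the distance between the convex hulls of the two classes [9]. Call $a\in[0,\infty)^\ell$ *admissible* if its entries sum to one over each class. Put $\mu_a=\sum_i a_iy_i\delta_{x_i}$ and $E_\sigma(\mu)=\iint g_\sigma\,d\mu\,d\mu$. Then

$$4/W(\sigma)=\min_{a\text{ admissible}}\ E_\sigma(\mu_a)+\|a\|^2/C . \tag{2}$$

The feature vectors have squared length $1+1/C$ and squared mutual distances at least $2/C$. Moreover $\gamma\le R$, and (1) gives $W\le C\ell$. Hence

$$\frac1{2C}\le R^2\le1+\frac1C\qquad\text{and}\qquad 1\le Q\le(1+C)\ell . \tag{3}$$

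We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on $n$ and $C$, and $A\asymp B$ if this holds in both directions. In particular $Q\asymp W$.

We measure the multi-modality of a positive objective $F$, to be minimized, by two numbers. Its *barrier height* is

$$\beta(F)=\sup_{\rho\le\sigma\le\tau}\frac{F(\sigma)}{\max\{F(\rho),F(\tau)\}} .$$

Thus $\beta(F)=1$ exactly when $F$ is unimodal (quasi-convex). For $\lambda>1$, the *number of $\lambda$-deep minima* $w_\lambda(F)$ is the largest $w$ for which there are widths $\sigma_1<\pi_1<\sigma_2<\dots<\pi_{w-1}<\sigma_w$ with

$$F(\pi_i)\ge\lambda\max\{F(\sigma_i),F(\sigma_{i+1})\}\qquad\text{for all } i<w .$$

Each of the $w$ intervals cut out by the peaks $\pi_i$ then contains a local minimum, possibly at $\sigma\to0$ or $\sigma\to\infty$.

For comparison we also consider the kernel polarization $P=\sum_{i,j}y_iy_jK_{ij}$ [10] and the kernel target alignment $\hat A=P/(\sum_{i,j}K_{ij}^2)^{1/2}$ [11]. Both are positive and are to be maximized.

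## 3 Properties of the Radial Gaussian Kernel

All implied constants in this section depend only on $n$. With the Fourier transform $\hat\mu(\omega)=\int e^{-i\langle\omega,x\rangle}d\mu(x)$ we have

$$E_\sigma(\mu)=\Big(\frac{\sigma^2}{2\pi}\Big)^{n/2}\int|\hat\mu(\omega)|^2e^{-\sigma^2\|\omega\|^2/2}\,d\omega . \tag{4}$$

The norm of $\mathcal H_\tau$ is given by $\|f_0\|_\tau^2=(2\pi)^{-n}\int|\hat f_0|^2/\hat g_\tau$, where $\hat g_\tau(\omega)=(2\pi\tau^2)^{n/2}e^{-\tau^2\|\omega\|^2/2}$ [12, Chapter 10]. Expanding $1/\hat g_\tau$ in a power series and using Plancherel's theorem gives, with multi-indices $\alpha$,

$$\|f_0\|_\tau^2=(2\pi\tau^2)^{-n/2}\sum_\alpha\frac{(\tau^2/2)^{|\alpha|}}{\alpha!}\int(\partial^\alpha f_0)^2 . \tag{5}$$

By (4), $E_\tau(\mu)\le(\tau/\sigma)^nE_\sigma(\mu)$ for $\sigma\le\tau$. With (2) this yields the known slope bound (compare [8])

$$W(\sigma)\le(\tau/\sigma)^n\,W(\tau)\qquad\text{for }\sigma\le\tau . \tag{6}$$

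Summing the Gaussian over the cells of a grid shows that every probability measure $\nu$ satisfies

$$E_\sigma(\nu)\lesssim\max_{k\in\mathbb Z^n}\nu\big(\sigma k+[0,\sigma)^n\big). \tag{7}$$

To go beyond (6), we will test the dual solution at width one against the primal solution at a larger width, locally around each point $z$. In the next two lemmas, $f=f_0+b$, where $f_0$ is a finite linear combination of Gaussians of width $\tau$. We set

$$\psi(v)=e^{-3\|v\|^2/4}\qquad\text{and}\qquad D(z)=\Big(\sum_{\alpha\ne0}\frac{2^{|\alpha|}}{\alpha!}\big(\partial^\alpha f(z)\big)^2\Big)^{1/2}.$$

**Lemma 1.** *If $\|x-z\|\le1$, then $|f(x)-f(z)|\le D(z)$. For every finitely supported signed measure $\mu$ there is a function $J\ge0$ with $\int J^2=\pi^{n/2}E_1(\mu)$ such that, for all $z$,*

$$\Big|\int f(x)\,\psi(x-z)\,d\mu(x)\Big|\le\sqrt{f(z)^2+D(z)^2}\ J(z).$$

*Proof.* The function $f$ is entire, so its Taylor series at $z$ converges everywhere. We use the identity $\sum_\alpha v^\alpha v'^\alpha/(2^{|\alpha|}\alpha!)=e^{\langle v,v'\rangle/2}$. By the Cauchy–Schwarz inequality, $|f(x)-f(z)|^2\le D(z)^2(e^{\|x-z\|^2/2}-1)$, which gives the first claim.

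Next define

$$J(z)^2=\sum_\alpha\frac1{2^{|\alpha|}\alpha!}\Big(\int(x-z)^\alpha\psi(x-z)\,d\mu(x)\Big)^2 .$$

The stated inequality follows from Taylor expansion and Cauchy–Schwarz in the same way. Since

$$-\tfrac34\|v\|^2-\tfrac34\|v'\|^2+\tfrac12\langle v,v'\rangle=-\tfrac12\|v-v'\|^2-\tfrac14\|v+v'\|^2,$$

we have $J(z)^2=\iint g_1(x,x')\,e^{-\|z-(x+x')/2\|^2}d\mu(x)\,d\mu(x')$. Integration over $z$ gives $\pi^{n/2}E_1(\mu)$. □

The set $Z=\{z:|f(z)|\le2D(z)\}$ plays the role of a thin neighborhood of the decision boundary. The second estimate of the next lemma is the source of the critical dimension.

**Lemma 2.** *Let $\tau=1/r$ with $0<r\le1/4$. Then*

$$\sup_zD(z)^2\lesssim r^2\,\|f_0\|_\tau^2\qquad\text{and}\qquad\int_ZD^2\lesssim r^{3-n}\,\|f_0\|_\tau^2 .$$

*Proof.* We may assume $\|f_0\|_\tau=1$. Fourier inversion, Cauchy–Schwarz and the formula for Gaussian moments give

$$\big(\partial^\alpha f_0(z)\big)^2\le(2\pi)^{-n}\!\int\omega^{2\alpha}\hat g_\tau(\omega)\,d\omega=r^{2|\alpha|}\prod_j(2\alpha_j-1)!!\le(2r^2)^{|\alpha|}\alpha! .$$

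Hence $D^2\le(1-4r^2)^{-n}-1\lesssim r^2$.

Write $D^2=2\|\nabla f\|^2+D_2^2$, where $D_2^2$ collects the terms with $|\alpha|\ge2$. By (5),

$$\int(\partial_jf)^2\lesssim r^{2-n},\qquad\int(\partial_j^2f)^2\lesssim r^{4-n},\qquad\int D_2^2\lesssim r^{4-n}. \tag{8}$$

The part of $Z$ where $D_2^2\ge2\|\nabla f\|^2$ therefore contributes at most $2\int D_2^2\lesssim r^{4-n}$. At every other point of $Z$ there is an index $j$ with $D^2\le4n(\partial_jf)^2$, and then $|f|\le4\sqrt n\,|\partial_jf|$. It thus suffices to bound the integral of $(\partial_jf)^2$ over $Z_j=\{|f|\le4\sqrt n\,|\partial_jf|\}$.

Let $H(s,t)=s\,t\,|t|/\sqrt{s^2+t^2}$, with $H(0,0)=0$. This function is continuously differentiable, and

$$|H|\le t^2,\qquad t\,\partial_sH=\frac{|t|^5}{(s^2+t^2)^{3/2}},\qquad|\partial_tH|\le2|t| .$$

The function $H(f,\partial_jf)$ vanishes at infinity, so its derivative in direction $j$ integrates to zero. With (8) and Cauchy–Schwarz this gives

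$$\int\frac{|\partial_jf|^5}{(f^2+(\partial_jf)^2)^{3/2}}\le2\int|\partial_jf|\,|\partial_j^2f|\lesssim r^{3-n},$$

where $0/0=0$. On $Z_j$ the integrand on the left is at least $(1+16n)^{-3/2}(\partial_jf)^2$. □

The third lemma says that widely spread dual weights force a small margin at all smaller widths. Let $V$ be the volume of the unit ball. For admissible $a$, define the local mass

$$A(z)=\sum_{i:\,\|x_i-z\|\le1}a_i .$$

**Lemma 3.** *If a measurable set $G$ satisfies $\int_{\mathbb R^n\setminus G}A\le V/2$, then for all $\rho\le1$,*

$$1/W(\rho)\lesssim\int_GA^2+\|a\|^2/C .$$

*Proof.* Put $a_i'=a_i\operatorname{vol}\{z\in G:\|z-x_i\|\le1\}/V\le a_i$. These weights sum to at least $1/2$ over each class. Normalizing each class gives an admissible vector with entries at most $2a_i'$. Since $0\le g_\rho\le g_1$, equation (2) yields

$$1/W(\rho)\le\sum_{i,j}a_i'a_j'\,g_1(x_i,x_j)+\|a\|^2/C .$$

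If $\|z-x_i\|\le1$ and $\|z'-x_j\|\le1$, then $g_1(x_i,x_j)\le e^2e^{-\|z-z'\|^2/4}$. The double sum is therefore at most

$$\frac{e^2}{V^2}\iint_{G\times G}A(z)A(z')\,e^{-\|z-z'\|^2/4}\,dz\,dz'\lesssim\int_GA^2,$$

where we used $2A(z)A(z')\le A(z)^2+A(z')^2$. □

Our datasets will be assembled from distant *blocks*, a device also used in [6]. A block is a finite list of examples, possibly all of one class. Its *cost* $W^0(\sigma)$ is the minimum in (1) with $b=0$. Let $\operatorname{cov}_\sigma(X)$ be the least number of axis-parallel cubes of side $\sigma$ that cover a set $X$.

**Lemma 4.**

*(a) The cost of a block is at most $C$ times its number of examples.*

*(b) If all labels agree, then $W^0(\sigma)\lesssim\operatorname{cov}_\sigma(\{x_i\})$.*

*(c) If $x_i=(z_i,y_ih)$ with $z_i\in\mathbb R^{n-1}$ and $0<h\le\sigma$, then $W^0(\sigma)\lesssim(\sigma/h)^2\operatorname{cov}_\sigma(\{z_i\})$.*

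*(d) There is $\kappa=\kappa(n)>1$ such that $W^0(\sigma)\lesssim N$ whenever equal inputs have equal labels and the $N$ distinct inputs are at least $\kappa\sigma$ apart.*

*(e) Given finitely many blocks and finitely many widths, the blocks can be translated so that, at these widths, $W$ of their union is at most twice the sum of their costs.*

*Proof.* For (a), take $f_0=0$.

If the points of a finite set $\Lambda$ are at least $\sigma$ apart, a packing argument gives $\sum_{z'\in\Lambda}g_\sigma(z,z')\lesssim1$ for $z\in\Lambda$. If they are at least $\kappa\sigma$ apart with $\kappa$ large, this sum is at most $3/2$. In the situation of (d), the function $2\sum_zy_zg_\sigma(z,\cdot)$, summed over the distinct inputs, therefore has no slack and squared norm at most $6N$.

For (b), let $\Lambda$ be a maximal $\sigma$-separated subset of the inputs and put $\varphi=e^{1/2}\sum_{z\in\Lambda}g_\sigma(z,\cdot)$. Then $\varphi\ge1$ on the inputs and $\|\varphi\|_\sigma^2\lesssim|\Lambda|\lesssim\operatorname{cov}_\sigma(\{x_i\})$. Take $f_0=\pm\varphi$.

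For (c), construct $\varphi$ from the points $(z_i,0)$, and write $x^{(n)}$ for the last coordinate of $x$. The function $e^{1/2}x^{(n)}\varphi(x)/h$ has no slack. All centers of $\varphi$ have last coordinate zero. Hence $x^{(n)}\varphi=-\sigma^2\partial_n\varphi$, and by the Fourier formula this function has norm $\sigma\|\varphi\|_\sigma$.

For (e), add the translated optimal functions of the blocks. As the mutual distances tend to infinity, the objective (1) of this sum tends to the sum of the costs, which is positive. □

## 4 Multi-Modality Theorems

We begin with the inequality between three widths. It makes no assumption on the data.

**Theorem 5.** *For every training set in $\mathbb R^n$ and all $\rho\le\sigma\le\tau$, with $r=\sigma/\tau$,*

$$W(\sigma)\le c_n\Big(W(\rho)+W(\tau)+W(\tau)\min\big\{r^2\,W(\rho),\ r^{3-n}\big\}\Big), \tag{9}$$

*where $c_n$ depends only on $n$. The same inequality holds for $Q$, with a constant depending on $n$ and $C$.*

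*Proof.* The last statement follows from (9) and (3). In the rest of the proof, constants depend only on $n$. For $r>1/4$ the claim follows from (6). So let $r\le1/4$, and rescale the inputs so that $\sigma=1$.

Let $a$ solve (2) at width $1$, and put $\gamma^2=1/W(1)$. Let $f=f_0+b$, with slacks $\xi_i$, solve (1) at width $\tau$. Take $J$ from Lemma 1 with $\mu=\mu_a$. Then

$$\int J^2\lesssim\gamma^2,\qquad\|a\|^2\le4C\gamma^2,\qquad\|f_0\|_\tau^2\le W(\tau),\qquad\|\xi\|^2\le W(\tau)/C .$$

Put $\Xi(z)=\sum_ia_i\xi_i\psi(x_i-z)$. By Cauchy–Schwarz,

$$\int\Xi\lesssim\sum_ia_i\xi_i\le2\gamma\sqrt{W(\tau)} . \tag{10}$$

We first bound the local mass $A$ pointwise. The numbers $p_i=y_if(x_i)+2\xi_i$ satisfy $p_i\ge\max\{1,|f(x_i)|\}$. Since $\psi\ge e^{-3/4}$ on the unit ball, Lemma 1 gives

$$e^{-3/4}\!\!\sum_{i:\,\|x_i-z\|\le1}\!\!a_ip_i\ \le\ \sum_ia_ip_i\,\psi(x_i-z)\ \le\ \sqrt{f(z)^2+D(z)^2}\ J(z)+2\,\Xi(z).$$

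For $z\in Z$ the square root is at most $\sqrt5\,D(z)$, and we use $p_i\ge1$. For $z\notin Z$ it is at most $\sqrt5\,|f(z)|/2$. In that case the first claim of Lemma 1 shows that every $p_i$ in the leftmost sum is at least $\max\{1,|f(z)|/2\}$, and we divide by this number. In both cases

$$A\le5\,(\Theta J+\Xi),\qquad\text{where }\Theta=D\text{ on }Z\text{ and }\Theta=1\text{ outside }Z .$$

Let $B=\{A\le10\,\Xi\}$. Outside $B$ we obtain

$$A\le10\,\Theta J . \tag{11}$$

If $\int_BA>V/4$, then (10) gives $1\lesssim\gamma\sqrt{W(\tau)}$. This means $W(1)\lesssim W(\tau)$, and we are done. Assume from now on that $\int_BA\le V/4$.

Apply Lemma 3 to the complement of $B$. By (11) and the first estimate of Lemma 2, we get $1/W(\rho)\lesssim(1+r^2W(\tau))\gamma^2$, that is,

$$W(1)\lesssim W(\rho)+r^2\,W(\rho)\,W(\tau). \tag{12}$$

By (11) and the second estimate of Lemma 2,

$$\int_{Z\setminus B}A\le10\Big(\int_ZD^2\Big)^{1/2}\Big(\int J^2\Big)^{1/2}\lesssim\gamma\sqrt{r^{3-n}\,W(\tau)} .$$

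If the left side exceeds $V/4$, then $W(1)\lesssim r^{3-n}W(\tau)$. Otherwise Lemma 3 applies to the complement of $B\cup Z$. There $A\le10J$, so $1/W(\rho)\lesssim\gamma^2$. In either case

$$W(1)\lesssim W(\rho)+r^{3-n}\,W(\tau). \tag{13}$$

The smaller of the bounds (12) and (13) gives (9). □

We now show that (6) and (9) are the only restrictions. Let $I$ be a compact interval. Call a continuous function $u:I\to[0,\infty)$ a *profile in dimension $n$* if there are numbers $L_k\to\infty$ and training sets in $\mathbb R^n$ whose quotients $Q_k$ satisfy

$$\frac{\log Q_k(L_k^{\,t})}{\log L_k}\longrightarrow u(t)\qquad\text{uniformly for }t\in I .$$

A profile is thus a limit of doubly logarithmic plots of the objective.

**Theorem 6.** *A continuous function $u:I\to[0,\infty)$ is a profile in dimension $n$ if and only if, for all $s\le t\le t'$ in $I$ and with $\Delta=t'-t$,*

$$u(t)\le u(t')+n\Delta, \tag{14}$$

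$$u(t)\le\max\Big\{u(s),\ \ u(t'),\ \ u(t')+\min\{u(s)-2\Delta,\ (n-3)\Delta\}\Big\}. \tag{15}$$

*If instead $I$ is a finite set and $u\ge0$ satisfies (14) and (15), then for every large $L$ there is a training set with $O(L^{\max u})$ examples and $Q(L^t)\asymp L^{u(t)}$ for all $t\in I$. The constants here may depend on $I$ and $u$, but not on $L$.*

*Proof.* Necessity follows by taking logarithms in (6) and (9) and using (3).

We next prove the statement for finite $I$. Let $\delta>0$ be a lower bound for the gaps in $I$, and put $m(t)=\min\{u(s):s\in I,\ s\le t\}$. For each $t\in I$ we construct blocks with two properties:

1. Together they force $W(L^t)\gtrsim L^{u(t)}$.
2. Each has cost $W^0(L^{s})\lesssim L^{u(s)}$ for every $s\in I$.

Lemma 4(e) and the monotonicity of $W$ under adding examples then give the claim. Fix $t$ and measure lengths in units of $L^t$. Earlier points of $I$ now correspond to widths $\sigma\le L^{-\delta}$, and a point $t'\ge t$ corresponds to $\sigma=L^\Delta$.

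*Case $u(t)=m(t)$.* Let $M=\lfloor L^{u(t)/n}\rfloor$. Take two copies of the lattice $\{1,\dots,M\}^n$ as blocks, one for each label. Uniform weights in (2), together with (7), give $W(1)\gtrsim M^n\asymp L^{u(t)}$.

By Lemma 4(b), each block has cost $\lesssim\min\{M^n,(1+M/\sigma)^n\}$. At an earlier point $s$ this is at most $L^{m(t)}\le L^{u(s)}$. At $t'\ge t$ it is $\lesssim1+L^{u(t)-n\Delta}\lesssim L^{u(t')}$ by (14).

*Case $u(t)>m(t)$.* Let $M=\lfloor L^{m(t)/(n-1)}\rfloor$ if $n\ge4$, and $M=1$ if $n\le3$. Put

$$U=L^{u(t)},\qquad N=M^{n-1},\qquad h=\sqrt{N/U}\le1,\qquad\varepsilon=L^{-\delta/2}.$$

Fix an integer $k\ge u(t)/\delta$, so that $\varepsilon^k\le U^{-1/2}\le h$. At each of the $N$ sites $z\in\{1,\dots,M\}^{n-1}\times\{0\}$, place the inputs

$$z+j\varepsilon\,e_1+(-1)^jh\,e_n\quad\text{with label }(-1)^j,\qquad j=0,\dots,k,$$

where $e_1,\dots,e_n$ is the standard basis. For $n\le3$, omit the term $(-1)^jh\,e_n$. Repeat each example $\lceil U/N\rceil$ times. This gives one block with $O(U)$ examples.

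For property 1, give the $j$-th input at each site the weight $2^{1-k}\binom kj/N$, shared equally among its copies. These weights are admissible, and $\|a\|^2\le2/U$. We have $\mu_a=\nu*\mu_0$, where $\nu$ is the uniform distribution on the sites and

$$|\hat\mu_0(\omega)|\le2^{1-k}|1-e^{-i\varepsilon\omega_1}|^k+2h|\omega_n|\le2h\big(\|\omega\|^k+\|\omega\|\big).$$

Thus $|\hat\mu_0(\omega)|^2e^{-\|\omega\|^2/2}\lesssim h^2e^{-\|\omega\|^2/8}$. By (4) and (7),

$$E_1(\mu_a)\lesssim h^2E_{1/2}(\nu)\lesssim h^2/N=1/U .$$

Hence $W(1)\gtrsim U$ by (2).

For property 2, first consider an earlier point $s$. For large $L$ the distinct inputs are at least $\varepsilon$ apart, while $\sigma\le\varepsilon^2$. Lemma 4(d) bounds the cost by $O(N)$, and $N\le L^{m(t)}\le L^{u(s)}$.

Now let $t'\ge t$. Apply (15) with a point $s\le t$ at which $u(s)=m(t)<u(t)$. This gives

$$u(t')\ge u(t)-\max\big\{0,\ \min\{m(t)-2\Delta,\ (n-3)\Delta\}\big\}. \tag{16}$$

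By Lemma 4(a) the cost is $O(U)$. For $n\le3$ this suffices, because (16) then reads $u(t')\ge u(t)$. For $n\ge4$, Lemma 4(c) gives the additional bound

$$W^0(\sigma)\lesssim\frac{\sigma^2}{h^2}\Big(1+\frac M\sigma\Big)^{n-1}\lesssim U\max\{\sigma^2/N,\ \sigma^{3-n}\}.$$

Since $\sigma=L^\Delta$ and $N\asymp L^{m(t)}$, the smaller of the two bounds is $O(L^{u(t')})$ by (16). This settles the finite case.

Finally let $I$ be an interval. Apply the finite case to an equidistant grid of mesh $\delta$ that contains the endpoints. If $t$ lies between neighboring grid points $t_-$ and $t_+$, then (6) and (3) give

$$u(t_-)-n\delta-o(1)\le\frac{\log Q(L^t)}{\log L}\le u(t_+)+n\delta+o(1)$$

as $L\to\infty$, uniformly in $t$. Let $\delta$ run through a null sequence, and choose $L$ large enough for each $\delta$. Since $u$ is uniformly continuous, it is a profile. □

For $n\le3$, condition (15) says exactly that $u$ is unimodal. For $n\ge4$ it permits oscillations. For instance, on an interval of length at most $\min u/(n-1)$, every continuous $u$ whose difference quotients are at least $3-n$ is a profile.

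The construction also explains the threshold. Resolving a thin gap between the classes costs an amount proportional to $\sigma^2$ in each cube of side $\sigma$. The number of such cubes along a flat boundary is proportional to $\sigma^{1-n}$. The product decreases with $\sigma$ only if $n>3$.

**Corollary 7.** *Let $\theta=0$ for $n\le3$ and $\theta=(n-3)/(n-1)$ for $n\ge4$. Then*

$$Q(\sigma)\lesssim\max\{Q(\rho),Q(\tau)\}^{1+\theta}\qquad\text{for all }\rho\le\sigma\le\tau . \tag{17}$$

*The supremum of $\beta(Q)$ over training sets in $\mathbb R^n$ with at most $\ell$ examples is $\Theta(1)$ for $n\le3$ and $\Theta\big(\ell^{(n-3)/(2n-4)}\big)$ for $n\ge4$.*

*Proof.* Let $X=\max\{Q(\rho),Q(\tau)\}\ge1$. For $n\le3$ we have $r^{3-n}\le1$. For $n\ge4$ we have

$$\min\{r^2X,\,r^{3-n}\}\le(r^2X)^\theta(r^{3-n})^{1-\theta}=X^\theta .$$

So Theorem 5 gives (17). Together with (3), it follows that $Q(\sigma)/X\lesssim\min\{X^\theta,\ell/X\}\le\ell^{\theta/(1+\theta)}$. For $n\ge4$ this exponent equals $(n-3)/(2n-4)$.

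For the lower bound let $n\ge4$, and prescribe the values $1,\ 1+\theta,\ 1$ at the points $0,\ \frac1{n-1},\ \frac2{n-1}$. They satisfy (14) and (15). Theorem 6 gives training sets with $O(L^{1+\theta})$ examples and $\beta(Q)\gtrsim L^\theta$. □

A training set can have of the order of $\ell$ widely separated length scales, so one might expect polynomially many deep minima. The true number is much smaller.

**Theorem 8.** *There is $\lambda_0=\lambda_0(n,C)$ such that the following holds for every fixed $\lambda\ge\lambda_0$. The maximum of $w_\lambda(Q)$ over training sets in $\mathbb R^n$ with at most $\ell$ examples is $1$ for $n\le3$ and $\Theta(\log^2\ell)$ for $n\ge4$.*

*Proof.* The case $n\le3$ follows from Corollary 7. Let $n\ge4$.

*Upper bound.* By (3), (6) and Theorem 5 there is a constant $c\ge1$ such that, for $\rho\le\sigma\le\tau$,

$$Q(\sigma)\le c\,(\tau/\sigma)^nQ(\tau),\qquad\text{and}\qquad Q(\sigma)\le c\max\{Q(\rho),Q(\tau)\}\ \text{ if }\tau\ge\sigma\sqrt\ell .$$

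The second inequality holds because then $r^2Q(\rho)\le1+C$.

Let $\lambda\ge2c$, and let $\sigma_i,\pi_i$ be as in the definition of $w=w_\lambda(Q)$. The first inequality gives $\sigma_{i+1}\ge2^{1/n}\pi_i$. With $k=\lceil\frac n2\log_2\ell\rceil$ we therefore have $\sigma_{i+k}\ge\pi_i\sqrt\ell$. Apply the second inequality to $\sigma_i<\pi_i<\sigma_{i+k}$. Since $Q(\pi_i)>c\,Q(\sigma_i)$, it gives

$$Q(\pi_i)\le c\,Q(\sigma_{i+k})\le\tfrac12\,Q(\pi_{i+k})\qquad\text{whenever }i+k<w .$$

The peaks thus double every $k$ steps. By (3) there is room for only $O(\log\ell)$ doublings, so $w=O(\log^2\ell)$.

*Lower bound.* It suffices to work in $\mathbb R^4$. Let $q\ge2$ and $d\ge1$ be integers. Implied constants will not depend on them. Define

$$\Gamma=\Big\{\sum_{k=0}^{d-1}c_k\,q^{3k}:\ c_k\in\{0,\dots,q^2-1\}\Big\}^3\subset\mathbb R^3,\qquad N=|\Gamma|=q^{6d}.$$

For a positive multiple $U$ of $N$, put $h=\sqrt{N/U}$. Let the block $S(U)$ consist of $U/N$ copies of each input $(z,\pm h)$ with $z\in\Gamma$, labeled by the sign of the last coordinate. It has $2U$ examples. For $0\le k<d$ we test it at two widths.

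At $\sigma=q^{3k}$, every cell of the grid of side $\sigma$ contains at most $q^{6k}=\sigma^2$ points of $\Gamma$. Let $\nu$ be the uniform distribution on $\Gamma$. For uniform weights $a$ we have $\|a\|^2=2/U$, and by (7),

$$E_\sigma(\mu_a)=2\big(1-e^{-2h^2/\sigma^2}\big)E_\sigma(\nu)\lesssim\frac{h^2}{\sigma^2}\cdot\frac{\sigma^2}N=\frac1U .$$

Hence $W(\sigma)\gtrsim U$.

At $\sigma=q^{3k+2}$, fixing the digits above position $k$ shows that $\operatorname{cov}_\sigma(\Gamma)\le q^{6(d-k-1)}$. Lemma 4(c) gives

$$W^0(\sigma)\lesssim q^{6k+4}\,q^{6(d-k-1)}/h^2=U/q^2 .$$

Now take the blocks $S(U_j)$ with $U_j=dNq^{2j}$ for $j=1,\dots,d$. Dilate each block together with its test widths. Choose the dilation factors to grow so fast that the test widths of block $j$ exceed those of all earlier blocks, and that Lemma 4(d) applies to block $j$ at all these earlier widths. Then translate the blocks as in Lemma 4(e).

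At the test widths of block $j$, the later blocks cost $O(dN)$ in total. The earlier blocks cost at most $2C\sum_{i<j}U_i$ by Lemma 4(a). Both amounts are $O(U_j/q^2)$. Along the test widths of block $j$, the quotient therefore passes $d$ times from a value $\gtrsim U_j$ to a value $\lesssim U_j/q^2$.

Fix $q$ large in terms of $\lambda$ and $C$. Since the $U_j$ increase, we get $w_\lambda(Q)\ge d^2$. The union has at most $4dq^{8d}$ examples, so $d$ can be taken proportional to $\log\ell$. □

These barriers cannot be bypassed by adapting $C$ along with $\sigma$. To see this, indicate the value of $C$ by a subscript. If $\sigma$ is at most the diameter of the inputs, the farthest pair shows that $R^2\ge(1+1/C)/6$. By (1), $(1+1/C)W_C\ge W_1$. Together with (3) this gives

$$Q_1(\sigma)/12\le\inf_{C>0}Q_C(\sigma)\le Q_1(\sigma).$$

On this range of widths, the results above therefore also hold for the quotient minimized over $C$. Each of our constructions can be brought into this range by adding one remote example.

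At the boundary $\sigma\to0$, the radius margin quotient and the kernel polarization have a local optimum under the same condition [3]. Away from the boundary they behave very differently.

**Proposition 9.** *Let $n=1$, let $F=1/P$ or $F=1/\hat A$, and fix $\lambda>1$. There are training sets with at most $\ell$ examples and $\beta(F)=\Omega(\ell)$, and others with $w_\lambda(F)=\Omega(\sqrt\ell)$.*

*Proof.* Choose scales $s_1\ll\sigma_1\ll s_1'\ll\pi_1\ll s_2\ll\dots\ll\pi_w$. Let group $j$ consist of $k$ positive inputs with spacing $s_j$, together with their translates by $s_j'$, which are labeled negative. Place the $w$ groups far apart, so that $\ell=2kw$.

In the limit of large scale ratios, every value $g_\sigma(x_i,x_{i'})$ at the widths $\sigma_j$ and $\pi_j$ is $0$ or $1$. A group contributes $2k$ to $P-\ell/C$ while all its points are resolved. It contributes $2k^2$ when each of its two classes has merged, and $0$ when the whole group has merged. In this limit

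$$P(\sigma_j)\ge2k^2\qquad\text{and}\qquad P(\pi_j)\le2kw\,(1+1/C).$$

The sum $\sum_{i,i'}K_{ii'}^2$ increases with $\sigma$, and in the limit it at most doubles between $\pi_j$ and $\sigma_{j+1}$. For both objectives we thus obtain $F(\pi_j)\gtrsim(k/w)\max\{F(\sigma_j),F(\sigma_{j+1})\}$. Take $w=2$ for the first claim, and let $k/w$ be a large constant for the second. □

## 5 Conclusion

On the doubly logarithmic scale, the possible landscapes of the radius margin quotient are exactly those allowed by (14) and (15). Deep multi-modality is impossible in up to three input dimensions. From dimension four on, barriers can be polynomially high, but there are at most $O(\log^2\ell)$ deep minima. Polarization and alignment obey no such bound even in dimension one.

For model selection, inequality (17) provides a stopping rule. Suppose that a scan of the widths in one direction has seen the value $X$ and later exceeds $cX^{1+\theta}$, where $c$ is the constant in (17). Then no width further on is better than $X$. The exponent $1+\theta$ cannot be lowered.

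Our constants grow with the dimension, and we have not tried to optimize them. The theorems do not exclude shallow local minima, which can still stop plain gradient descent. They also describe the objective only, and make no claim about the test error of the selected classifier.
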